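# Learning the Barron Class with Vanilla Gradient Descent: ReLU Networks with Polynomial Width and Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmodified gradient descent on polynomial-width networks is known to outperform kernel methods only on special targets. We prove that it does so on the entire $\ell_1$ Barron class. We train all weights of a two-layer ReLU network on the empirical squared loss, with one constant step size and no projection, regularization or injected noise. For every fixed $B$ and $\epsilon$, polynomial width, $d\,\mathrm{polylog}(d)$ samples and $\mathrm{polylog}(d)$ iterations suffice to come within $\epsilon$ of the best function of Barron norm $B$. The labels need only a bounded fourth moment, and the inputs need not be Gaussian. In particular, every function of $k$ unknown coordinates is learned at width $d^{k+2}$, whatever its information exponent or leap, while kernel methods can need $\Omega(d^k)$ samples. The only departure from common practice is that the initial first-layer weights have heavy tails.

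## 1 Introduction

A classical reason to use two-layer networks is that they approximate functions of bounded Barron norm at a dimension-free rate (Barron, 1993). Norm-constrained empirical risk minimization learns these functions from few samples (Bach, 2017). Whether gradient descent does so is a different matter. In the neural tangent kernel (NTK) regime (Jacot et al., 2018) it cannot, because kernel methods need $\Omega(d^k)$ samples for some functions of only $k$ of the $d$ coordinates.

Most guarantees beyond NTK change the algorithm, for instance by training the layers one after the other (Abbe et al., 2022, 2023; Damian et al., 2022; Lee et al., 2024; Zhang et al., 2025). Mahankali et al. (2023) asked what can be proved without such changes. They showed that projected gradient descent learns certain quartic single-index targets from $d^{3.1}$ samples, against about $d^4$ for inner product kernels. Their activation is quartic and their second layer is frozen. They left open the ReLU activation and nearly linear sample size. Subsequent analyses of standard training also follow the trajectory for a specific family of targets, such as XOR (Glasgow, 2024), single-index models (Glasgow et al., 2025) or orthogonal multi-index models (Zhou et al., 2026).

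Mean-field theory (Chizat and Bach, 2018; Mei et al., 2018) treats general targets, but without polynomial bounds. Its global results for noiseless training assume that the flow converges (Chizat and Bach, 2018; Petit et al., 2026), and the rates of Chizat et al. (2026) for ReLU networks are local. Wei et al. (2019) obtain polynomial time at infinite width by continually resampling a small fraction of the neurons.

In this paper we prove a global guarantee for unmodified gradient descent with *polynomial width*, *nearly linear sample size* and *polylogarithmically many iterations* (Theorem 3.2 and Corollary 3.3). The trained network competes with every network of bounded $\ell_1$ path norm, of any width. The inputs may be Gaussian, uniform on a sphere, or have independent sub-Gaussian coordinates with bounded densities. The resulting separation from kernel methods is $d\,\mathrm{polylog}(d)$ against $d^k$, for every $k$.

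Our initialization is heavy-tailed, so a small fraction of the neurons put noticeable weight on any $k$ given coordinates. The idea of buying samples with width in this way is due to Edelman et al. (2023). They analyze sparse parities, with step sizes and weight decay that vary across layers and iterations. With a single step size, a lucky initial neuron is not enough, because it can be turned away long before it is needed.

Our main observation is that ReLU networks keep neurons in reserve. A neuron with a very negative bias is almost never active and barely moves. If it is correlated with the residual on average, it eventually becomes active, at a time set by its initial bias. Gaussian biases therefore provide the stream of fresh neurons that Wei et al. (2019) add by hand. The difficulty is that the residual may oscillate on many time scales while such a neuron wakes up, and the neuron responds to these oscillations. We control this with a martingale across time scales.

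We never compare the network with its infinite-width limit. Instead, we show that the possible histories of the residual fall into only $\exp(d\,\mathrm{polylog}(d))$ classes. One random initialization then contains suitable neurons for all of them.

## 2 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$ of the input distribution. Let $\sigma(z)=\max(z,0)$ and $\tilde x=(x,1)$, and let $\varphi$ be the standard Gaussian density. Throughout,
$$\ell=\log d,\qquad T=\ell^{60}.$$
The constants $C,c$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters $K,B,k,\epsilon$ below. They do not depend on two further constants, $J$ and $C_1$, chosen in the proof. The notation $o(1)$ refers to $d\to\infty$ with all of these fixed, and $d$ is always sufficiently large.

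**Function classes.** Consider finite networks $\sum_i c_i\sigma(w_i\cdot x+b_i)$ of any width.

- $\mathcal B(B)$ consists of those with $\sum_i|c_i|(|w_i|_1+|b_i|)\le B$.
- $\mathcal F_k(B)$ consists of those with $\sum_i|c_i|\,|(w_i,b_i)|\le B$ in which each $w_i$ has at most $k$ nonzero entries. Different neurons may use different coordinates.

The closure of $\mathcal B(B)$ contains the ball of radius $B$ in the Barron space of E et al. (2022). On a cube of constant side length, it contains every $f$ with $\int(1+|\omega|_1)^2|\hat f(\omega)|\,d\omega\le cB$ (Klusowski and Barron, 2018).

## 3 Main Results

*Data distribution.* We draw $n$ independent examples from a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. The population loss is $L(f)=\frac12\mathbb E(y-f(x))^2$.

**Assumption 3.1.** For a constant $K\ge1$, we have $\mathbb Ey^4\le K^4$ and:

1. For every unit vector $v$, $\mathbb E\exp((v\cdot x)^2/K^2)\le2$, and $v\cdot x$ has a density bounded by $K$.
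2. For every matrix $A$, $\mathbb E(x^\top Ax-\operatorname{tr}A)^2\le K^2\|A\|_F^2$.

The conditions on $x$ hold for $N(0,I)$ and for the uniform distribution on $\sqrt d\,\mathbb S^{d-1}$. They also hold for independent centered sub-Gaussian coordinates with unit variance and bounded densities. In that case the density of $v\cdot x$ is at most $\sqrt2$ times the common bound (Rudelson and Vershynin, 2015).

*Network and gradient descent.* A neuron is $\theta=(a,\omega)$ with $\omega=(w,b)$. For $\Theta=(\theta_1,\dots,\theta_m)$ let
$$f_\Theta(x)=\frac1m\sum_ja_j\sigma(\omega_j\cdot\tilde x),\qquad\|\Theta\|^2=\frac1m\sum_j|\theta_j|^2 .$$
Gradient descent on the empirical loss, with the mean-field step size $m\eta$, updates all parameters at once:
$$a_j\leftarrow a_j+\eta\,\omega_j\cdot\hat g_j,\qquad\omega_j\leftarrow\omega_j+\eta\,a_j\hat g_j,\tag{3.1}$$
where $\hat g_j=\frac1n\sum_i(y_i-f_\Theta(x_i))\mathbf 1\{\omega_j\cdot\tilde x_i>0\}\tilde x_i$.

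*Initialization.* The neurons are independent. Each has independent $a\sim\mathrm{unif}\{\pm1\}$, $b\sim N(0,1)$ and $w=Z/|Z|$. The entries of $Z$ are i.i.d. from one of two laws, each with an associated exponent $\alpha$:

- Student's $t$ distribution with five degrees of freedom, with $\alpha=5/2$.
- The mixture $(1-\frac1d)N(0,1)+\frac1dN(0,d)$, with $\alpha=1$.

Neither law depends on the target, its sparsity or the accuracy.

**Theorem 3.2 (Empirical, finite-width dynamics).** Fix $K,B,k$ and $\epsilon>0$. There is a constant $C_0$ such that the following holds for $d\ge C_0$ under Assumption 3.1. Suppose that
$$m\ge d^{\alpha k+2},\qquad n\ge d(\log d)^{C_0},\qquad0<\eta\le(\log d)^{-C_0}.$$
Then, with probability at least $1-1/\log d$, the network after $\lceil T/\eta\rceil$ steps satisfies
$$L(f_\Theta)\le\inf_{f\in\mathcal F_k(B)}L(f)+\epsilon .$$

There is no upper bound on $m$. In particular, the sample size does not grow with the width.

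**Corollary 3.3 (The Barron class).** Theorem 3.2 holds with $\mathcal B(B)$ in place of $\mathcal F_k(B)$ if $k=\lceil C_KB^2(1+B)^2/\epsilon^2\rceil$, where $C_K$ depends only on $K$.

**Corollary 3.4 (Every sparse function).** Fix a probability measure $\nu$ on $\mathbb R^k$ and any $h\in L^2(\nu)$. Suppose $\mathbb E[y|x]=h(x_S)$ for an unknown set $S$ of $k$ coordinates, and the law of $x_S$ is at most $K\nu$. Then the conclusion of Theorem 3.2 can be replaced by $\|f_\Theta-h(x_S)\|^2\le\epsilon$, with $C_0$ depending on $K,k,h,\nu,\epsilon$.

This includes single-index models with a sparse direction and an unknown link. It also includes every Boolean function of the signs of $k$ coordinates of a uniform point in a cube. For comparison, we recall the standard dimension bound (see Hsu, 2021).

**Proposition 3.5 (Kernel methods).** Let $x$ have independent centered coordinates of unit variance. Let $y=\prod_{i\in S}x_i$ for a uniformly random set $S$ of size $k$. For any fixed kernel $\mathsf K$, every estimator in the span of $\mathsf K(x_1,\cdot),\dots,\mathsf K(x_n,\cdot)$ has expected squared error at least $1-n/\binom dk$.

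Our proof uses the sample only through the accuracy of the gradients. For $r\in L^2$ define
$$g_r(\omega)=\mathbb E[r(x)\mathbf 1\{\omega\cdot\tilde x>0\}\tilde x].$$
Call a run of (3.1), with arbitrary vectors $\hat g_j$, *$\varrho$-accurate* if at every step $|\hat g_j-g_r(\omega_j)|\le\varrho(1+\|\Theta\|^2)$ for all $j$. Here $r=\mathbb E[y|x]-f_\Theta$ is the current residual. We prove Theorem 3.2 for all runs with a suitable accuracy $\varrho=1/\mathrm{polylog}(d)$. No guarantee of this form is possible with Gaussian initialization.

**Proposition 3.6 (Rotationally invariant initialization).** Let $x\sim N(0,I)$ and $y=x_1\cdots x_k$ with $k\ge2$. Suppose the $w_j$ are instead uniform on the sphere, $d\le m\le\exp(d^{1/4})$, and $\eta=\ell^{-C_0}$. With probability $1-o(1)$, there is an $O(d^{-(k-1)/4})$-accurate run of $\lceil T/\eta\rceil$ steps that ends with $\|f_\Theta-y\|^2\ge1-o(1)$.

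The corollaries and propositions are proved in Appendix C.

## 4 Analysis of Population Dynamics

We first study one neuron driven by the population gradient of a prescribed residual. Proofs are in Appendix A. Let
$$V_r(\theta)=a\langle r,\sigma(\omega\cdot\tilde x)\rangle,\qquad\nabla V_r(\theta)=\big(\omega\cdot g_r(\omega),\,a\,g_r(\omega)\big),\qquad G_r(\xi)=\mathbb E\big[r(x)e^{\xi\cdot x-|\xi|^2}\big].$$
The constants $M$ and $\gamma\in(0,1)$ below are those of Lemma 5.2. They depend only on $K,B,\epsilon$.

**Definition 4.1.** A *history* is a continuous path $(r_t)_{0\le t\le T}$ in $L^2$. A *$\delta$-path* for it is a Lipschitz curve $\theta(t)$ with $\omega(t)\ne0$ and $|\dot\theta-\nabla V_{r_t}(\theta)|\le\delta|\theta|$ almost everywhere. A time $t\le T-\ell^4$ is *calm* if $\|r_{t'}-r_t\|\le\ell^{-4}$ for all $t'\in[t,t+\ell^4]$. The history is *stalled* if:

1. $\|r_t\|\le M$ for all $t$, and $t\mapsto r_t$ is $T^2$-Lipschitz.
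2. All but a fraction $\ell^{-1/2}$ of the times are calm.
3. $|\frac1T\int_0^TG_{r_t}(\xi_0)\,dt|\ge5\gamma$ for some $k$-sparse $\xi_0$ with $|\xi_0|\le1$.

**Proposition 4.2 (Growth under a stalled history).** There is a constant $C_1\ge400$ such that the following holds with $\delta=\ell^{-C_1}$. For every stalled history, there are a time $t_1\le T$ and an event of probability at least $p=d^{-\alpha k-1/2}$ for the initialization of one neuron. On this event, every $\delta$-path starting from that neuron has $|\theta(t_1)|\ge e^{\ell^2}$.

Fix a stalled history. By the symmetry $(r,a)\mapsto(-r,-a)$, we may assume that the average in item 3 is positive.

### 4.1 Reduction to a Smoothed Neuron

The weights of interest have the form $w=\rho e+u$, where $e$ is a dense random vector. The projection $e\cdot x$ acts like an independent variable $\zeta\sim N(0,1)$. This is a form of the phenomenon studied by Diaconis and Freedman (1984). Accordingly, a *smoothed neuron* is $\vartheta=(a,\rho,u,b)$ with $\rho>0$, evolving by $\dot\vartheta=\nabla U_{r_t}(\vartheta)$, where
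$$U_r(\vartheta)=a\,\mathbb E[r(x)\sigma(\rho\zeta+u\cdot x+b)].$$
Write $(g^\rho,g^u,g^b)=\mathbb E[r(x)\mathbf 1\{\rho\zeta+u\cdot x+b>0\}(\zeta,x,1)]$.

**Lemma 4.3 (The dense part acts as noise).** Let $e\sim N(0,D)$, where $D$ is diagonal, $\operatorname{tr}D=1$ and $\|D\|_F^2\le C/d$. For fixed $\rho>0$, $u$, $b$ and $\|r\|\le M$,
$$\mathbb E_e\big|g_r(\rho e+u,b)-(g^\rho e+g^u,\,g^b)\big|^2\le Cd^{-1/2}.$$

Define the *depth*, *tilt* and *clock* of a smoothed neuron by
$$\beta=-\frac b\rho,\qquad\xi=\frac{\beta u}\rho,\qquad q=\frac{\rho\,e^{-|\xi|^2}}{a\beta^2\varphi(\beta)}.$$

**Lemma 4.4 (Reduced dynamics).** If $\beta\ge2$, $|\xi|\le C$ and $\rho/a\asymp1$, then
$$\dot q=-G_{r_t}(\xi)+O(\beta^{-2}),\qquad\dot\xi=\frac{\nabla G_{r_t}(\xi)+O(\beta^{-2})}{\beta^2q},\tag{4.1}$$
$$\Big|\frac{\dot a}a\Big|+\Big|\frac{\dot b}b\Big|\le\frac C{\beta^4q},\qquad U_{r_t}(\vartheta)=\frac{\rho^2}{\beta^4q}\big(G_{r_t}(\xi)+O(\beta^{-2})\big).\tag{4.2}$$

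Thus the clock counts down at rate $G$. We will have $\beta^2\approx2\log q$, so the tilt can move a constant distance as the clock falls from $T$ to $\ell$.

### 4.2 Analysis of the Reduced Dynamics

In Phase 1 the clock runs down, and we arrange for this to end at a calm time $t^*$. In Phase 2 the neuron grows exponentially.

At time $t^*-s$, the clock should be about $s\,G_{\bar r(s)}(\xi)$, where
$$\bar r(s)=\frac1s\int_{t^*-s}^{t^*}r_t\,dt .$$
We therefore need a $t^*$ for which these backward averages are positive at every scale $s$, each evaluated at the tilt that the neuron has at that scale.

**Lemma 4.5 (Choice of time).** There is a constant $R$ such that, for every sufficiently large integer $J$, the following exist:

- scales $T=\tau_0>\dots>\tau_J$, with $\tau_J\in[\ell,\ell^{3/2}]$, $\tau_i/\tau_{i+1}\to\infty$, and $\kappa_i:=\int_{\tau_{i+1}}^{\tau_i}\frac{ds}{2s\log s}\le C/J$;
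- a calm time $t^*\ge2^{-J}T$;
- functions $r^i$ with $\|r^i\|\le M$, and points $\xi_i$ with $|\xi_i|\le R$, such that
$$\gamma_i:=G_{r^i}(\xi_i)\ge2\gamma,\qquad\xi_{i+1}=\xi_i+\kappa_i\nabla G_{r^i}(\xi_i)/\gamma_i.\tag{4.3}$$

Put $i(s)=i$ for $s\in(\tau_{i+1},\tau_i]$, and $i(s)=J$ for $s\le\tau_J$. Then:

(a) $G_{\bar r(s)}(\xi_{i(s)})\ge\gamma$ for all $s\in[\tau_J/J,\,t^*]$;

(b) $\int_{\tau_J}^{t^*}\|\bar r(s)-r^{i(s)}\|\frac{ds}{s\log s}\le J^{-1/4}$;

(c) $G_{r_{t^*}}(\xi_J)\ge2\gamma$.

The proof picks a random time and reveals it from coarse to fine scales. The local averages of the residual form a martingale, and (4.3) is an ascent step, so $\gamma_i$ is a submartingale. Next we tune the initial bias so that the neuron wakes at $t^*$.

**Lemma 4.6 (Phase 1).** For a sufficiently large constant $J$, there is a smoothed neuron with initial values $a=1$, $\rho^2+|u|^2=1$, $\xi=\xi_0$ and $\beta=\beta_0\le\sqrt{3\log T}$, which has the following properties. On $[0,t^*]$,
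$$a\asymp\rho\asymp1,\qquad\beta^2\asymp\log\ell,\qquad|\xi|\le R+1,\qquad\varphi(\beta)\ge T^{-5/2}.$$
Moreover $\int_0^{t^*}\varphi(\beta)\,dt\le C$, and $U_{r_{t^*}}(\vartheta(t^*))\ge\ell^{-7/4}$.

**Lemma 4.7 (Coupling).** For a sufficiently large $C_1$, with probability at least $p$ over the initial neuron, every $\delta$-path starting from it has $|\theta(t^*)|\ge1$ and $V_{r_{t^*}}(\theta(t^*))\ge\ell^{-2}|\theta(t^*)|^2$.

The last step is the escape argument of Chizat and Bach (2018), in the quantitative form used by Wei et al. (2019).

**Lemma 4.8 (Phase 2).** If $t^*$ is calm and a $\delta$-path has $V_{r_{t^*}}(\theta(t^*))\ge\ell^{-2}|\theta(t^*)|^2$, then $|\theta(t^*+\ell^4)|\ge e^{\ell^2}|\theta(t^*)|$.

Lemmas 4.7 and 4.8 give Proposition 4.2 with $t_1=t^*+\ell^4$.

## 5 Analysis of Empirical, Finite-Width Dynamics

Let $\delta$ be as in Proposition 4.2. The three lemmas of this section are proved in Appendix B.

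**Lemma 5.1 (Gradient accuracy).** If $n\ge d\ell\delta^{-9}$, then with probability at least $1-\delta$ over the sample, gradient descent from any initialization is $\delta^2$-accurate.

Assign duration $\eta$ to each step and interpolate the parameters linearly. The history of the run is $r_t=\mathbb E[y|x]-f_{\Theta(t)}$.

**Lemma 5.2 (A run that fails is stalled).** There are $M$ and $\gamma$, depending only on $K,B,\epsilon$, with the following property. Consider a $\delta^2$-accurate run with $\eta\le\delta^8$, $\|\Theta(0)\|\le2$, and $0<|a_j(0)|\le|\omega_j(0)|$ for all $j$. Then every neuron is a $\delta/2$-path for the history of the run, and $\|\Theta(t)\|^2\le CT$ for $t\le T+1$. If the final loss exceeds $\inf_{\mathcal F_k(B)}L+\epsilon$, the history is stalled.

The history depends on all the neurons, so Proposition 4.2 does not apply directly. We remove this dependence by counting.

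**Lemma 5.3 (Few histories).** There is a list of at most $\exp(d\delta^{-7})$ stalled histories, depending only on the input distribution and the constants, with the following property. For each stalled history $r$, some $r'$ on the list satisfies $\sup_{t,\omega}|g_{r_t}(\omega)-g_{r'_t}(\omega)|\le\delta/2$.

**Proof of Theorem 3.2.** Take $C_0\ge9C_1+1$. For each history on the list, consider the event of Proposition 4.2. By the Chernoff bound, it occurs for at least $pm/2$ neurons, except with probability $e^{-pm/8}$. Since $pm\ge d^{3/2}$, this holds for the whole list with probability at least $1-e^{-d}$. By Chebyshev's inequality, $\|\Theta(0)\|^2=2+\frac1m\sum_jb_j^2\le4$ with probability at least $1-2/m$. Assume these two events and that of Lemma 5.1.

Suppose the conclusion fails. By Lemma 5.2 the history is stalled. Let $r'$ be its neighbor on the list. Every neuron is a $\delta$-path for $r'$. At the time $t_1$ associated with $r'$, we get
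$$\|\Theta(t_1)\|^2\ge\frac p2e^{2\ell^2}=\exp(2\ell^2-O(\ell)).$$
This contradicts $\|\Theta(t_1)\|^2\le CT$. ∎

## 6 Additional Related Works

Other routes to general targets use noise or very large width. Mean-field Langevin dynamics learns sparse parities from nearly linear samples, but its computational bounds are exponential (Suzuki et al., 2023). Telgarsky (2022) studies feature selection in regimes where neurons rotate little. We place no restriction on how the neurons of the network move.

Polynomial width is usually obtained by coupling the network to its mean-field limit, as in Mahankali et al. (2023) and Glasgow et al. (2025). Glasgow and Bruna (2026) obtain a uniform-in-time comparison, assuming a decay rate for the mean-field loss. Lemma 5.3 replaces such comparisons. Its proof is the weak regularity argument of Frieze and Kannan (1999).

The leap (Abbe et al., 2023) describes the cost of finding the relevant coordinates from neurons that initially have negligible weight on them. Our result is consistent with this picture, since the search is paid for in width. Statistical query bounds indicate that a total cost of $d^{\Omega(k)}$ cannot be avoided; see Edelman et al. (2023), whose lower-bound argument Proposition 3.6 follows.

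## 7 Conclusion

Unmodified gradient descent on a polynomial-width ReLU network learns the $\ell_1$ Barron class from nearly linear samples. The result has several limitations.

- It is asymptotic in $d$ for fixed accuracy, and the constants are very large.
- It does not cover dense unknown directions, which Mahankali et al. (2023) allow. Proposition 3.6 shows that a comparable guarantee for them must restrict the link function.
- The density condition excludes the discrete hypercube, unless the bits are first given random magnitudes.
- Exhaustive search over sparse neurons needs only $O(\log d)$ samples. We do not know whether plain gradient descent can use fewer than $d$.

## A Proofs for Population Dynamics

Sub-Gaussianity gives
$$|G_r(\xi)|\le\sqrt2\,\|r\|\,e^{K^2|\xi|^2/2}.\tag{A.1}$$
On any ball of constant radius, $G_r$ and its first two derivatives are bounded by $C\|r\|$. We also use the estimates of Appendix D.

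### A.1 Proof of Lemma 4.3

Let $\nu(x)^2=x^\top Dx$. Assumption 3.1 gives $\mathbb E(\nu^2-1)^2\le C/d$. By Hölder's inequality, setting $r$ to zero where $\nu\notin[\frac12,2]$ changes each of $g_r,g^\rho,g^u,g^b$ by $O(d^{-1/4})$. So assume $r$ vanishes there.

For fixed $x$, the variable $\zeta_x=e\cdot x/\nu$ is standard Gaussian. Let $z=-(u\cdot x+b)/\rho$, and let $\Psi$ be the Gaussian upper tail. The Hermite expansion in $\zeta_x$ gives
$$\mathbf 1\{\rho\,e\cdot x+u\cdot x+b>0\}=\Psi(z/\nu)+\varphi(z/\nu)\,\zeta_x+H_x(\zeta_x),$$
where $H_x$ has norm at most one and only components of degree at least two. We multiply each term by $r\tilde x$ and average over $x$.

*First term.* Since $|\Psi(z/\nu)-\Psi(z)|\le C|\nu-1|$, it contributes $(g^u,g^b)+O(d^{-1/4})$.

*Second term.* Put $h=r\varphi(z/\nu)/\nu$, so that $\mathbb Eh=g^\rho+O(d^{-1/2})$. The contribution is
$$\big((\mathbb Eh)\,e+Ae,\ \mathbb E[hx]\cdot e\big),\qquad A=\mathbb E[h(xx^\top-I)].$$
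By duality, Assumption 3.1 gives $\|A\|_F\le K\|h\|$. Hence $\mathbb E_e|Ae|^2$ and $\mathbb E_e(\mathbb E[hx]\cdot e)^2$ are at most $C\|D\|_{\rm op}\le Cd^{-1/2}$.

*Third term.* Let $x'$ be an independent copy of $x$. The correlation of $\zeta_x$ and $\zeta_{x'}$ is at most $4|x^\top Dx'|$ in absolute value, so $|\mathbb E_eH_xH_{x'}|\le16(x^\top Dx')^2$. Therefore
$$\mathbb E_e\big|\mathbb E_x[rH_x\tilde x]\big|^2\le16\|r\|^2\,\|\tilde x\cdot\tilde x'\|_{L^4}\,\|x^\top Dx'\|_{L^8}^2\le C\sqrt d\,\|D\|_F^2\le Cd^{-1/2}.$$
The moment bounds follow from sub-Gaussianity after conditioning on $x'$. ∎

### A.2 Proof of Lemma 4.4

Substitute $\zeta=\beta-v/\beta$. Then $\rho\zeta+u\cdot x+b=\rho(\xi\cdot x-v)/\beta$, and $v$ has density $\beta^{-1}\varphi(\beta)e^{v-v^2/2\beta^2}$. Let $F(\xi)=\mathbb E[r_te^{\xi\cdot x}]$. We use $\mathbb E[\zeta\mathbf 1\{\zeta>z\}]=\varphi(z)$ and $0\le1-e^{-v^2/2\beta^2}\le v^2/2\beta^2$. These give
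$$g^\rho=\varphi(\beta)\big(F+O(\beta^{-2})\big),\qquad(g^u,g^b)=\frac{\varphi(\beta)}\beta\big((\nabla F,F)+O(\beta^{-2})\big),$$
$$\dot a=\frac Ua=\frac{\rho\varphi(\beta)}{\beta^2}\big(F+O(\beta^{-2})\big).$$
Put $\Lambda=a\varphi(\beta)/\rho=e^{-|\xi|^2}/(\beta^2q)$. Since $(\dot\rho,\dot u,\dot b)=a(g^\rho,g^u,g^b)$, we obtain (4.2) and
$$\dot\rho/\rho=\Lambda\big(F+O(\beta^{-2})\big),\qquad\dot\beta/\beta=-\Lambda\big(F+O(\beta^{-2})\big).$$
Differentiating $\xi=-bu/\rho^2$ gives $\dot\xi=\Lambda(\nabla F-2\xi F+O(\beta^{-2}))$. Finally,
$$\frac d{dt}\log q=\beta\dot\beta+O(\Lambda)=-\beta^2\Lambda\big(F+O(\beta^{-2})\big).$$
Since $G_{r_t}=e^{-|\xi|^2}F$, the last two equations are (4.1). ∎

### A.3 Proof of Lemma 4.5

Let $t$ be uniform on $[0,T]$, and put $A=2^J$. Let $P_j$ average a function of time over dyadic intervals of length $2^{-j}T$.

**Step 1: the scales.** Let $N=\log_2(T/\ell)$. The increments of the martingale $P_jr$ are orthogonal, and their squared norms sum to at most $M^2$. So for each $1\le i\le J$ there is an integer $j_i\in[(i-\frac12)N/J,\,iN/J]$ with
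$$\mathbb E_t\|P_{j_i+2J}r-P_{j_i-2J}r\|^2\le CJ^2/N=o(1).\tag{A.2}$$
Set $j_0=0$, $\tau_i=2^{-j_i}T$ and $r^i=P_{j_i}r$. These scales have the stated properties, and $\sum_i\kappa_i\le\frac12\log60<3$. We call the dyadic intervals of length $\tau_i$ the *level-$i$ intervals*.

**Step 2: a set of surviving times.** Let $\mu=16K^2$, and choose $R_0\ge2$ with $\sqrt2Me^{-K^2R_0^2/2}\le\gamma$. Put
$$\Sigma_i=\sum_{j<i}\kappa_j,\qquad R_i=R_0e^{\mu\Sigma_i},\qquad R=R_0e^{3\mu}.$$
We define *alive* intervals recursively. An alive level-$i$ interval carries a point $\xi_i$ with $|\xi_i|\le R_i$ and $\gamma_i\ge2\gamma$. The interval $[0,T]$ is alive and carries $\xi_0$.

On an alive level-$i$ interval with $i<J$, put $v_i=\nabla G_{r^i}(\xi_i)/\gamma_i$ and $\xi_{i+1}=\xi_i+\kappa_iv_i$. This step has length at most $C/J$. For large $J$, Taylor's formula gives
$$G_{r^i}(\xi_{i+1})\ge\gamma_i+\gamma_i\kappa_i|v_i|^2-C\kappa_i^2|v_i|^2\ge\gamma_ie^{\kappa_i|v_i|^2/2}.\tag{A.3}$$
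Let $z_1,z_2,\dots$ be the values of $G_{r^{i+1}}(\xi_{i+1})-2\gamma$ on the level-$(i+1)$ subintervals, from left to right. Call the $j$th subinterval a *record* if $z_{j'}+\dots+z_j\ge0$ for all $j'\le j$. Records have $z_j\ge0$. As in Riesz's rising sun lemma, the running maximum of the partial sums increases only at records, and then by at most $z_j$. Hence
$$\sum_{\text{records}}z_j\ge\sum_jz_j.\tag{A.4}$$
Declare the records alive if $|\xi_{i+1}|\le R_{i+1}$, and *stopped* otherwise. Discard the other subintervals.

On alive and stopped intervals let
$$W_i=\sum_{j<i}\kappa_j|v_j|^2,\qquad Y_i=(\gamma_i-2\gamma)e^{-W_i/2}.$$
By (A.3) and (A.4), the integral of $Y_{i+1}$ over the records is at least the integral of $Y_i$ over their parent.

We claim that $Y_i\le\gamma$ on a stopped interval. Let $j<i$ be the last index with $\Sigma_i-\Sigma_j\ge1/\mu$, or let $j=0$ if there is none. Then $\Sigma_i-\Sigma_j\le2/\mu$ and $|\xi_j|\le R_i/2<|\xi_i|/2$. By Cauchy–Schwarz, $W_i\ge\mu|\xi_i|^2/8=2K^2|\xi_i|^2$. Now (A.1) and the choice of $R_0$ prove the claim.

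Stopped intervals are disjoint, and $Y_0\ge3\gamma$. Let $\mathcal A$ be the union of the alive level-$J$ intervals. It follows that
$$\mathbb E_t\big[(G_{r_t}(\xi_J)-2\gamma)\mathbf 1_{\mathcal A}\big]\ge\mathbb E_t[Y_J\mathbf 1_{\mathcal A}]\ge2\gamma .$$
The integrand on the left is at most $C$. So with probability at least $c_0>0$, where $c_0$ does not depend on $J$, the time $t$ lies in $\mathcal A$ and satisfies (c).

**Step 3: backward averages.** Exclude $t$ if it is not calm, or if it lies within $\tau_i/A$ of the left end of its level-$i$ interval for some $i\ge0$. For $i\ge1$, let $I_i$ be the dyadic interval of length $A^2\tau_i$ containing $t$. Also exclude $t$ if, for some $i\ge1$, either of the following holds:

- $t$ is within $A\tau_i$ of the left end of $I_i$.
- The average of $r$ on some dyadic subinterval of $I_i$ of length $\tau_i/A^2$ differs from its average on $I_i$ by more than $1/A$.

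By (A.2) and Chebyshev's inequality, the excluded times have probability at most $(2J+1)/A+o(1)$. Take $t\in\mathcal A$ not excluded, define $\bar r$ with $t^*=t$, and let $s\in[\tau_J/J,t]$.

*Case 1: $s\in[\tau_i/A,A\tau_i]$ for some $i\ge1$.* Then $[t-s,t]\subset I_i$. Up to a set of length $2s/A$, it is a union of the small dyadic subintervals. Hence $\|\bar r(s)-r^i\|\le C/A$. Since $i(s)\in\{i-1,i\}$,
$$G_{\bar r(s)}(\xi_{i(s)})\ge\gamma_i-C/A-C/J\ge\gamma .$$

*Case 2: all other $s$.* Let $i=i(s)<J$. Then $s>A\tau_{i+1}$, and $[t-s,t]$ lies in the level-$i$ interval of $t$. Up to a set of length $2s/A$, it is a union of consecutive level-$(i+1)$ intervals ending with a record. Hence $G_{\bar r(s)}(\xi_{i+1})\ge2\gamma-C/A$, and so $G_{\bar r(s)}(\xi_i)\ge\gamma$.

This proves (a). In Case 2 we also have
$$\|\bar r(s)-r^i\|\le\frac1s\int_{t-s}^t\|r^{i+1}_{t'}-r^i_{t'}\|\,dt'+\frac CA .$$
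The mean of the right side over $t$ is at most $d_i+C/A$, where $d_i=\mathbb E_t\|r^{i+1}-r^i\|$ and $\sum_id_i^2\le M^2$. The scales in Case 1 have measure $o(1)$ under $ds/(s\log s)$. So the integral in (b), restricted to the times under consideration, has mean at most
$$\sum_i2\kappa_i(d_i+C/A)+o(1)\le CJ^{-1/2}.$$
By Markov's inequality, imposing (b) removes probability at most $CJ^{-1/4}$. For large $J$, all removed sets together have probability less than $c_0$. Any remaining time serves as $t^*$. ∎

### A.4 Proof of Lemma 4.6

Each $\beta_0\in[2,\sqrt{3\log T}]$ determines initial values as in the statement. Call $\beta_0$ *admissible* if the solution exists on $[0,t^*]$, has $Q:=q(t^*)\ge\tau_J$, and satisfies throughout
$$\beta\ge2,\qquad|\xi|\le R+1,\qquad a,\ \frac b{b(0)}\in[\tfrac12,2],\qquad\frac{\tau_J}2+\frac\gamma4(t^*-t)\le q\le T^2.\tag{A.5}$$
Since $q=e^{-|\xi|^2}|b|/(a\beta^3\varphi(\beta))$, these conditions imply $\beta^2=(2+o(1))\log q\asymp\log\ell$. In turn $\rho=|b|/\beta\asymp1$. So Lemma 4.4 applies while (A.5) holds.

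The value $\beta_0=\sqrt{3\log T}$ is admissible. Its clock starts at $T^{3/2+o(1)}$ and changes by $O(T)$, so $\xi$, $\log a$ and $\log|b|$ change by $o(1)$.

We show that *for every admissible $\beta_0$, all inequalities in (A.5) are strict*. Use backward time $s=t^*-t$. From $|\dot q|\le C$ and (A.5) we get $q(s)\asymp Q+s$ and $q<T^2$. Consequently
$$\int_0^{t^*}\frac{ds}{\beta^2q}\le C,\qquad|\xi'(s)|\le\frac C{(Q+s)\log\ell}.\tag{A.6}$$
By (4.2), $a$ and $b/b(0)$ are $1+o(1)$. It remains to treat $\xi$ and the lower bound on $q$.

By (A.6), $\int_0^s|\xi(s')-\xi(s)|\,ds'=o(s)$. Integrating (4.1) therefore gives
$$q(s)=Q+s\big(G_{\bar r(s)}(\xi(s))+o(1)\big).\tag{A.7}$$
Put $X(s)=|\xi(s)-\xi_{i(s)}|$ and $\Omega(s)=\|\bar r(s)-r^{i(s)}\|$. For $Q<s\le t^*$ and $i=i(s)$, (A.7) gives
$$|q(s)-s\gamma_i|\le Q+Cs\big(X+\Omega+o(1)\big).$$
Both $q(s)$ and $s\gamma_i$ are at least $\gamma s/4$, and $\beta^2=(2+o(1))\log s$. So (4.1) becomes
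$$-\xi'(s)=\frac{\nabla G_{r_{t^*-s}}(\xi_i)}{2\gamma_i\,s\log s}+O\Big(\frac{X+\Omega+Q/s+o(1)}{s\log s}\Big).\tag{A.8}$$
Since $r_{t^*-s}-\bar r(s)=s\bar r'(s)$, integration by parts gives, for $\ell\le s_1\le s_2\le t^*$,
$$\Big\|\int_{s_1}^{s_2}\frac{r_{t^*-s}-\bar r(s)}{s\log s}\,ds\Big\|=\Big\|\int_{s_1}^{s_2}\frac{\bar r'(s)}{\log s}\,ds\Big\|\le\frac C{\log\ell}.$$

Integrate (A.8) from $s$ to $t^*$. On each of the at most $J$ blocks, replace $r_{t^*-s}$ by $\bar r(s)$ using the last display, and then by $r^i$ using Lemma 4.5(b). By (4.3), the main terms sum to $\xi_{i(s)}-\xi_0+O(J^{-1/4})$. Here the last incomplete block costs $O(1/J)$, and the missing range $[t^*,T]$ costs $o(1)$. Thus
$$X(s)\le CJ^{-1/4}+C\int_s^{t^*}\frac{X(s')}{s'\log s'}\,ds'.$$
The measure $ds/(s\log s)$ has mass $\log60$ on $[\ell,T]$. Gronwall's inequality gives $X(s)\le CJ^{-1/4}$ for $Q<s\le t^*$.

On $[0,\min(Q,t^*)]$ the tilt moves by $o(1)$, by (A.6). So $|\xi|\le R+\frac12$ throughout, for large $J$. The index $i(s)$ changes at most once on $[Q/J,Q]$, so $X\le CJ^{-1/4}$ on all of $[Q/J,t^*]$. On that range, (A.7) and Lemma 4.5(a) give $q(s)\ge Q+\gamma s/2$. For $s\le Q/J$ we have $q(s)\ge Q(1-C/J)>Q/2+\gamma s/4$. This proves strictness.

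By continuous dependence on initial values, the admissible set is closed. Take its smallest element, which exceeds $2$. If $Q>\tau_J$, strictness would make a slightly smaller value admissible. Hence $Q=\tau_J\le\ell^{3/2}$. The final tilt is then within $CJ^{-1/4}$ of $\xi_J$, so $G_{r_{t^*}}(\xi)\ge\gamma$ by Lemma 4.5(c). Now (4.2) gives the bound on $U$. The claims about $\varphi(\beta)$ follow from $\varphi(\beta)\asymp1/(\beta^2q)$ and (A.6). ∎

### A.5 Proof of Lemma 4.7

**The initial neuron.** Let $S$ be a set of $k$ coordinates containing the support of $\xi_0$. Both initialization laws are Gaussian scale mixtures: $Z_i=\lambda_iZ_i'$ with $Z'_i\sim N(0,1)$. Put
$$N^2=\sum_{i\notin S}\lambda_i^2,\qquad e=Z_{S^c}/N,\qquad z=Z_S/N .$$
With probability at least $1/4$, we have $d/2\le N^2\le2d$ and $\sum_{i\notin S}\lambda_i^4\le10d$. Condition on such scales outside $S$. Then $e$ satisfies the hypotheses of Lemma 4.3. It is independent of $z$, whose coordinates are independent with density at least $cd^{-\alpha}$ on $[-1,1]$.

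Let $(a,\rho,u,b)$ be the path from Lemma 4.6. It does not depend on $e$. Lift it to $\bar\theta=(a,\bar\omega)$ with $\bar\omega=(\rho e+u,b)$.

**The lifted path nearly solves the true equation.** Its velocity is
$$\dot{\bar\omega}=a(g^\rho e+g^u,\,g^b),\qquad\dot a=\rho g^\rho+u\cdot g^u+bg^b .$$
The latter differs from $\bar\omega\cdot(g^\rho e+g^u,g^b)$ by $\rho g^\rho(|e|^2-1)+e\cdot(\rho g^u+g^\rho u)$, which has mean absolute value $O(d^{-1/4})$. By Lemma 4.3,
$$\mathbb E_e|\dot{\bar\theta}-\nabla V_{r_t}(\bar\theta)|\le C\beta d^{-1/4}.\tag{A.9}$$

**The true field is nearly Lipschitz around it.** Let $h\in[\delta,2T^{-3}]$ be a power of two, and put $h'=Ch\sqrt{\log(1/h)}$. For $|\Delta|\le h$ and a unit vector $v$, the events $|\Delta\cdot\tilde x|>h'$ and $|v\cdot\tilde x|>h'/h$ each have probability at most $h^8$. By Hölder's inequality,
$$|g_{r_t}(\bar\omega+\Delta)-g_{r_t}(\bar\omega)|\le Ch^2+\frac{h'}h\,\mathbb E\big[|r_t|\mathbf 1\{|\bar\omega\cdot\tilde x|\le h'\}\big].$$
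Apply Lemma 4.3 to $|r_t|$ at the biases $b\pm h'$, and subtract the last coordinates. Up to an error of mean $O(d^{-1/4})$ over $e$, the last expectation equals
$$\mathbb E\big[|r_t|\mathbf 1\{|\rho\zeta+u\cdot x+b|\le h'\}\big]\le Ch'\varphi(\beta)\,\mathbb E\big[|r_t|e^{\xi\cdot x}\big]\le Ch'\varphi(\beta).$$
Here we used $\varphi(\beta+v)\le\varphi(\beta)e^{-\beta v}$.

Suppose $|e|\le2$. Up to the error in (A.9), $|g_{r_t}(\bar\omega)|\le C\varphi(\beta)$. Also $h\le\varphi(\beta)$, and the $a$-component of $\nabla V_{r_t}$ has gradient $g_{r_t}$ in $\omega$. Combining these facts and rounding $h$ up to a power of two, we obtain
$$|\nabla V_{r_t}(\theta)-\dot{\bar\theta}|\le C\varphi(\beta)\,h\log\frac1h+\mathcal E(t)\qquad\text{whenever }|\theta-\bar\theta|\le h,\ h\in[\delta,T^{-3}].\tag{A.10}$$
The term $\mathcal E(t)$ collects the errors for the $O(\log\frac1\delta)$ dyadic values of $h$, so $\mathbb E_e\mathcal E(t)\le d^{-1/5}$.

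**The event.** By Markov's inequality, with probability at least $1/2$ over $e$,
$$\int_0^{t^*}\mathcal E\,dt+\mathcal E(t^*)+\big||e|-1\big|\le\delta .$$
Require also that the sampled neuron has sign $+1$, bias within $\delta$ of $b(0)$, and $|z-\xi_0/\beta_0|\le\delta$. The probability of all these requirements is at least $c\,d^{-\alpha k}\delta^{k+1}T^{-2}\ge p$. Since $w=(e+z)/|e+z|$, they imply $|\theta(0)-\bar\theta(0)|\le C\delta$.

**Comparison.** Let $h(t)$ solve $\dot h=C\varphi(\beta)h\log(1/h)$, with the constant from (A.10) and $h(0)=\delta T^2$. By Lemma 4.6,
$$\log\frac1{h(t)}=\log\frac1{h(0)}\cdot\exp\Big(-C\int_0^t\varphi(\beta)\Big)\ge c\log\frac1{h(0)}.$$
The constant $c$ does not depend on $C_1$, so we can choose $C_1$ to make $h\le T^{-3}$ on $[0,t^*]$. For a $\delta$-path, as long as $|\theta-\bar\theta|\le h$, (A.10) gives
$$|\theta(t)-\bar\theta(t)|\le C\delta T\sqrt{\log\ell}+h(t)-h(0)<h(t).$$
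Thus $|\theta(t^*)-\bar\theta(t^*)|\le T^{-3}$. In particular $|\theta(t^*)|^2\asymp\log\ell$. Since $U=a\dot a$ and $V=a\,\partial_aV$, at time $t^*$ we also have $|V(\bar\theta)-U(\vartheta)|\le CT^{-2}$. Hence
$$V_{r_{t^*}}(\theta(t^*))\ge\ell^{-7/4}-CT^{-2}\ge\ell^{-2}|\theta(t^*)|^2 .\qquad∎$$

### A.6 Proof of Lemma 4.8

Put $V=V_{r_{t^*}}$ and $v=\theta/|\theta|$. On $[t^*,t^*+\ell^4]$, calmness and (D.2) give $|\dot\theta-\nabla V(\theta)|\le\epsilon_0|\theta|$ with $\epsilon_0=C\ell^{-4}$. Let $\nabla_S$ denote the gradient along the sphere. Since $V$ is 2-homogeneous,
$$\frac d{dt}V(v)\ge|\nabla_SV|^2-\epsilon_0|\nabla_SV|\ge-\frac{\epsilon_0^2}4 .$$
So $V(v)\ge\ell^{-2}-C\ell^{-4}$ throughout. Therefore $\frac d{dt}\log|\theta|\ge2V(v)-\epsilon_0\ge\ell^{-2}$. ∎

## B Proofs for Finite-Sample and Finite-Width Dynamics

### B.1 Proof of Lemma 5.1

We use the class $\mathcal D$, its net $\mathcal D_0$ and the envelopes of Lemma D.2. The network is a combination of elements of $\mathcal D$ with total absolute weight at most $\|\Theta\|^2$. So it suffices to show that the empirical means of $\phi\phi'$ and $y\phi$ are within $\delta^2$ of their expectations, for all $\phi,\phi'\in\mathcal D$.

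For net points $\phi_0,\phi_0'$ with envelopes $H,H'$,
$$|\phi\phi'-\phi_0\phi'_0|\le H|\phi_0'|+|\phi_0|H'+HH'.$$
Both $\phi_0\phi_0'$ and the right side have sub-exponential norm $O(1)$, and the right side has mean $O(d^{-1/8})$. Apply Bernstein's inequality and a union bound over the net. With probability at least $1-e^{-d}$, all deviations are at most
$$\epsilon_1=C\big(\sqrt{d\ell/n}+d^{-1/8}\big)\le C\delta^{9/2}.$$
The same argument bounds the deviations of $y\mathbf 1\{|y|\le\Lambda\}\phi$ by $\Lambda\epsilon_1$. Take $\Lambda=\delta^{-9/4}$, so that $\Lambda\epsilon_1\le C\delta^{9/4}$.

Let $y'=y\mathbf 1\{|y|>\Lambda\}$, so $\mathbb Ey'^2\le K^4\delta^{9/2}$. The empirical mean of $y'^2$ has variance at most $K^4/n$. By Chebyshev's inequality it is at most $C\delta^{9/2}$, except with probability $O(1/d)$. By Cauchy–Schwarz, the empirical and true means of $y'\phi$ are then both $O(\delta^{9/4})$. ∎

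### B.2 Proof of Lemma 5.2

Let $M$ exceed by one the bound $K+C$ on $\|r_0\|$. We first work on an initial part of $[0,T+1]$ on which $\|\Theta\|\le T$ and $\|r\|\le M$. There $|\hat g_j|\le C$.

**Balance and discretization.** One step of (3.1) satisfies
$$|\omega+\eta a\hat g|^2-(a+\eta\,\omega\cdot\hat g)^2\ge(1-\eta^2|\hat g|^2)(|\omega|^2-a^2).$$
This is a discrete form of the balance law of Du et al. (2018), and it also applies to partial steps. Each step changes $\theta_j$ by at most $C\eta|\theta_j|$. Hence $|a_j|\le|\omega_j|$ and $\omega_j\ne0$ at all times. During one step the residual changes by at most $C\eta T^2$. By (D.2),
$$|\dot\theta_j-\nabla V_{r_t}(\theta_j)|\le C(\delta^2T^2+\eta^{1/4}+\eta T^2)|\theta_j|\le\tfrac\delta2|\theta_j| .$$

**Energy.** Let $\mathcal G_t=(\nabla V_{r_t}(\theta_j))_j$ and $L_t=L(f_{\Theta(t)})$. Then
$$\dot L_t=-\langle\mathcal G,\dot\Theta\rangle=-\tfrac12\|\mathcal G\|^2-\tfrac12\|\dot\Theta\|^2+\tfrac12\|\mathcal G-\dot\Theta\|^2,$$
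and the last term is at most $\delta^2T^2$. Since $L_t-\frac12\|r_t\|^2$ is constant,
$$L_{t'}\le L_t+\frac1T\quad(t'\ge t),\qquad\int\big(\|\mathcal G\|^2+\|\dot\Theta\|^2\big)dt\le M^2.\tag{B.1}$$
Thus $\|r_t\|<M$ and $\|\Theta\|\le2+M\sqrt{T+1}$. By continuity, all these estimates hold on $[0,T+1]$. Also $\|\dot r\|\le C\|\Theta\|^2\le T^2$. This gives item 1 of Definition 4.1.

**Calm times.** By (B.1) and Markov's inequality, all but a fraction $C/\ell$ of the times $t\le T$ satisfy
$$t\le T-\ell^4,\qquad\|\mathcal G_t\|^2\le\ell/T,\qquad\int_t^{t+\ell^4}\|\dot\Theta\|^2\le\ell^5/T .$$
Take such a $t$ and $t'\in[t,t+\ell^4]$. Then $\Delta=\Theta(t')-\Theta(t)$ has norm at most $\ell^{-51/2}$. Expanding the square and using (D.3),
$$\tfrac12\|r_{t'}-r_t\|^2=L_{t'}-L_t+\langle r_t,f_{\Theta(t')}-f_{\Theta(t)}\rangle\le\frac1T+\|\mathcal G_t\|\|\Delta\|+CT^{3/8}\|\Delta\|^{5/4}\le C\ell^{-75/8}.$$
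Since $75/8>8$, the time $t$ is calm. This gives item 2.

**Correlation.** Suppose the final loss exceeds $L(f^*)+\epsilon$ for some $f^*\in\mathcal F_k(B)$. By convexity and (B.1), $\langle r_t,f^*-f_{\Theta(t)}\rangle\ge\epsilon-1/T$ for all $t\le T$. By homogeneity,
$$\frac d{dt}\|\Theta\|^2=4\langle r_t,f_{\Theta(t)}\rangle+O(\delta T).$$
Since $\|\Theta(T)\|^2\ge0$, the time average of $\langle r_t,f_{\Theta(t)}\rangle$ is at least $-o(1)$. So $r_{\rm av}=\frac1T\int_0^Tr_t\,dt$ satisfies $\langle r_{\rm av},f^*\rangle\ge\epsilon/2$. Hence there are a $k$-sparse unit vector $v$ and numbers with $c_1^2+c_2^2=1$ such that
$$|\langle r_{\rm av},\sigma(c_1v\cdot x+c_2)\rangle|\ge\epsilon/(2B).$$

The functions $u\mapsto e^{zu-z^2}e^{-u^2/2K^2}$ with $|z|\le1$ span a dense subspace of $C_0(\mathbb R)$. Indeed, if a finite signed measure annihilates them, its product with the Gaussian factor has an entire Laplace transform vanishing on an interval, so the measure is zero. The functions $\sigma(c_1u+c_2)e^{-u^2/2K^2}$ form a compact subset of $C_0(\mathbb R)$. Each is therefore uniformly within $\epsilon/(8BM)$ of a combination of the former functions with total absolute weight at most some $W=W(K,B,\epsilon)$.

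By Assumption 3.1, $\sigma(c_1v\cdot x+c_2)$ is then within $\epsilon/(4BM)$ in $L^2$ of the same combination of the functions $e^{zv\cdot x-z^2}$. So $|G_{r_{\rm av}}(zv)|\ge\epsilon/(4BW)$ for some $|z|\le1$. Item 3 follows with $\xi_0=zv$ and $\gamma=\min\{\frac12,\epsilon/(20BW)\}$. ∎

### B.3 Proof of Lemma 5.3

Let $C_*$ bound the norms of the elements of $\mathcal D$. Given $\|r\|\le M$, start from $\tilde r=0$. While some $\phi\in\pm\mathcal D_0$ has $\langle r-\tilde r,\phi\rangle>\delta^2$, add $\delta^2\phi/C_*^2$ to $\tilde r$. Each addition lowers $\|r-\tilde r\|^2$ by at least $\delta^4/C_*^2$. So the process ends within $C\delta^{-4}$ additions, and there are at most $\exp(Cd\ell\delta^{-4})$ possible outputs.

At the end, $\|r-\tilde r\|\le M$. Lemma D.2 then gives
$$\sup_\omega|g_{r-\tilde r}(\omega)|=\sup_{\phi\in\mathcal D}\langle r-\tilde r,\phi\rangle\le\delta^2+Cd^{-1/8}.$$
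Label each stalled history by its outputs at the multiples of $\delta/T^3$ in $[0,T]$. There are at most $\exp(d\delta^{-7})$ labels. By the Lipschitz bound, two histories with the same label have fields within $C(\delta^2+d^{-1/8}+\delta/T)\le\delta/2$ of each other. Choose one history for each label that occurs. ∎

## C Missing Proofs in Section 3

**Proof of Corollary 3.3.** Keeping the $k$ largest entries of $w$ changes it by at most $|w|_1/\sqrt k$ in Euclidean norm. So every $f\in\mathcal B(B)$ is within $KB/\sqrt k$ in $L^2$ of an element of $\mathcal F_k(B)$. Both functions have norm at most $2KB$, so their losses differ by at most $K^2B(1+2B)/\sqrt k\le\epsilon/2$. Apply Theorem 3.2 with $\epsilon/2$. ∎

**Proof of Corollary 3.4.** Networks with a bounded nonconstant activation are dense in $L^2(\nu)$ for every finite measure $\nu$ (Hornik, 1991). Apply this to $\sigma(z)-\sigma(z-1)$. For some $B$ independent of $d$ and $S$, we get $f\in\mathcal F_k(B)$ with $\|f-h(x_S)\|^2\le\epsilon/2$. Apply Theorem 3.2 with $\epsilon/4$. ∎

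**Proof of Proposition 3.5.** Given the inputs, the estimator lies in a subspace of dimension at most $n$ that does not depend on $S$. The $\binom dk$ targets are orthonormal. By Bessel's inequality, their squared projections onto this subspace sum to at most $n$. ∎

**Proof of Proposition 3.6.** Run exact population gradient descent with all labels equal to zero. By rotational invariance, at every step the direction $v$ of each nonzero $w_j$ is uniform on the sphere. Since $\mathbb P(|v_i|>d^{-1/4})\le2e^{-\sqrt d/2}$, with probability $1-o(1)$ we have $\max_{i\le k}|v_i|\le d^{-1/4}$ for all neurons and steps.

Let $\phi\in\mathcal D$ have such a direction $v$. Its degree-$k$ Hermite component is a bounded combination of $\mathrm{He}_k(v\cdot x)$ and $(v'\cdot x)\mathrm{He}_{k-1}(v\cdot x)$, for a unit vector $v'\perp v$. Every term in their inner products with $x_1\cdots x_k$ contains at least $k-1$ of the factors $v_1,\dots,v_k$. Hence $|g_y(\omega_j)|\le Cd^{-(k-1)/4}$, which also holds when $w_j=0$.

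So the run has the claimed accuracy for the labels $y$. Lemma 5.2 bounds $\|\Theta\|^2$ by $CT$, and therefore $|\langle f_\Theta,y\rangle|\le CTd^{-(k-1)/4}=o(1)$. ∎

## D Toolbox

Let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm.

**Lemma D.1.** For $\omega\ne0$ and sub-Gaussian random variables $X,W$,
$$\|X\mathbf 1\{|\omega\cdot\tilde x|\le|W|\}\|\le C\|X\|_{\psi_2}\big(\|W\|_{\psi_2}/|\omega|\big)^{1/4}.\tag{D.1}$$
Moreover,
$$|g_r(\omega)|\le C\|r\|,\qquad|g_r(\omega+v)-g_r(\omega)|\le C\|r\|\big(|v|/|\omega|\big)^{1/4}.\tag{D.2}$$
If $|a_j|\le|\omega_j|$ and $\omega_j\ne0$ for all $j$, then
$$\|f_{\Theta+\Delta}-f_\Theta-Df_\Theta[\Delta]\|\le C\big(\|\Theta\|^{3/4}\|\Delta\|^{5/4}+\|\Delta\|^2\big).\tag{D.3}$$

**Proof.** Let $|\omega|=1$ and $t\le\frac14$. The density bound gives $\mathbb P(|\omega\cdot\tilde x|\le t)\le2Kt/|w|$. If $|w|<\frac12$, this event also forces $|w\cdot x|\ge\frac12$, which has probability at most $C|w|^4$. In all cases the probability is at most $Ct^{4/5}$. Hence $\mathbb E|\omega\cdot\tilde x|^{-3/4}\le C$.

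Now bound the indicator in (D.1) by $(|W|/|\omega\cdot\tilde x|)^{1/2}$. Hölder's inequality with exponents $3$ and $3/2$ proves (D.1).

The activation patterns of $\omega$ and $\omega+v$ differ only where $|\omega\cdot\tilde x|\le|v\cdot\tilde x|$. So (D.1) and Cauchy–Schwarz give (D.2). For the same reason, the Taylor remainder of one neuron has norm at most
$$C|a||\Delta|^{5/4}|\omega|^{-1/4}+C|\Delta|^2\le C\big(|\theta|^{3/4}|\Delta|^{5/4}+|\Delta|^2\big).$$
Averaging over neurons, with Hölder exponents $8/3$ and $8/5$, gives (D.3). ∎

**Lemma D.2.** Let $\mathcal D=\{\mathbf 1\{\omega\cdot\tilde x>0\}\,v\cdot\tilde x:|\omega|=|v|=1\}$. There is a subset $\mathcal D_0$ of size at most $e^{Cd\ell}$, with an envelope $H$ attached to each element, such that $\|H\|_{\psi_2}\le C$ and $\|H\|\le Cd^{-1/8}$. Every $\phi\in\mathcal D$ satisfies $|\phi-\phi_0|\le H$ pointwise for some $\phi_0\in\mathcal D_0$ and its envelope $H$.

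**Proof.** Let $\omega_0$ and $v_0$ range over a $1/d$-net of the unit sphere, and take
$$H=|\tilde x|/d+|v_0\cdot\tilde x|\,\mathbf 1\{|\omega_0\cdot\tilde x|\le|\tilde x|/d\}.$$
The variable $|\tilde x|/d$ has sub-Gaussian norm $O(d^{-1/2})$, so the bounds follow from (D.1). ∎
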